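# Beyond the 1/N Rate for the Difference-of-Convex Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Faust, Fawzi and Saunderson proved that the smallest Bregman residual in $N$ steps of the difference-of-convex (DC) algorithm is $O(1/N)$. We improve this to $O(W/N^2)$ for every DC decomposition that is definable in an o-minimal structure, where $W$ is the Bregman diameter of the iterates. The proof uses no smoothness, strong convexity or Polyak-Łojasiewicz assumption. The rate is optimal, and for semialgebraic problems we bound the constant from both sides. When the subtracted function is of Shannon entropy or log-sum-exp type, we obtain the rate $O(1/N^2)$ with no condition on the iterates. A one-qubit example shows that this fails for the von Neumann entropy. Finally, for arbitrary objectives with a single concave quadratic direction, we show that the exact dimension-free rate is $N^{-6/5}$.

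## 1 INTRODUCTION

We study the problem

$$\min_{x\in\mathbb R^n}\ F(x)=f_1(x)-f_2(x),\tag{1}$$

with $f_1$ and $f_2$ convex. The DC algorithm (DCA) generates iterates by

$$y^k\in\partial f_2(x^k),\qquad x^{k+1}\in\operatorname*{argmin}_x\ f_1(x)-\langle y^k,x\rangle.\tag{2}$$

Faust et al. (2023) measure its progress by the *Bregman residual*

$$\delta_k=D_{f_1}^{y^k}(x^k|x^{k+1})+D_{f_2}^{y^k}(x^{k+1}|x^k)=F(x^k)-F(x^{k+1}).\tag{3}$$

Their main theorem (Theorem 5 in their paper) is the bound

$$\min_{0\le k<N}\delta_k\le\frac{F(x^0)-F(x^N)}{N},\tag{4}$$

from which they derive the standard sublinear guarantees for the DCA.

The bound (4) is the average of the identities (3), and it cannot be improved without further information about the problem. Its proof, however, compares each iterate only with the next one. We obtain faster rates by also comparing points that are far apart.

### 1.1 Contributions

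Most of our bounds involve the *Bregman diameter* of the iterates,

$$W=\max_{0\le i,j\le N}\langle x^i-x^j,y^i-y^j\rangle=\max_{0\le i,j\le N}\big[D_{f_2}^{y^j}(x^i|x^j)+D_{f_2}^{y^i}(x^j|x^i)\big].$$

This quantity is affine invariant. It is bounded independently of $N$ whenever the iterates stay in a compact subset of $\operatorname{int}\operatorname{dom}f_2$.

In Section 3 we treat objectives that are convex apart from a rank-one quadratic. We prove that $\min_k\delta_k\le(140/N)^{6/5}W$ in every dimension, and that the exponent $6/5$ is optimal.

Section 4 contains the main result. For *tame* $f_1,f_2$, which include all functions built from polynomials, exponentials, logarithms, maxima and eigenvalues, we prove

$$\sum_{k=1}^{N-1}\sqrt{\delta_k}\le C\sqrt W,\qquad\text{and hence}\qquad\min_{0\le k<N}\delta_k\le\frac{C^2W}{(N-1)^2}.$$

The constant $C$ depends on the form of the problem but not on its numerical data or the starting point. It can be exponential in the dimension, and we show that this is unavoidable in the first inequality. Thus (4) may remain the better bound for small $N$.

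In Section 5 we consider entropies, for which $W$ may be unbounded. For classical entropies we prove

$$\min_{0\le k<N}\delta_k\le C\,\frac{1+F(x^0)-F(x^N)}{N^2}$$

for every run. For the von Neumann entropy we show that (4) is tight up to a constant.

## 2 PRELIMINARIES

This section fixes notation, lists the facts we need from tame geometry, and records one inequality for DCA steps.

### 2.1 Convex Analysis and Tame Geometry

For a convex function $f$ and $v\in\partial f(z)$, put $D_f^v(x|z)=f(x)-f(z)-\langle v,x-z\rangle$. We omit $v$ if $f$ is differentiable at $z$. Norms are Euclidean. An interval may be a single point, and $|I|$ denotes its length.

*Definable*, or *tame*, means definable in a fixed o-minimal structure on the real field (van den Dries, 1998). Semialgebraic sets form one such structure. A family of sets or functions is definable if it is jointly definable in the variables and in finitely many real parameters. Anything obtained from definable objects by a first-order formula is definable. In particular, the subdifferential of a definable convex function is definable.

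We use the following standard facts. The first two are in van den Dries (1998, Chapters 3 and 6).

- **(T1)** The members of a definable family of subsets of $\mathbb R$ are unions of a uniformly bounded number of intervals. For a definable family of functions of one variable, each domain splits into a uniformly bounded number of intervals on which the function is monotone.
- **(T2)** A definable family of nonempty sets has a definable selection.
- **(T3)** The structure $\mathbb R_{\rm an,exp}$, generated by $\exp$ and the restricted analytic functions, is o-minimal. Each function $[0,\infty)\to\mathbb R$ definable in it is eventually bounded by some iterate of $\exp$ (van den Dries and Miller, 1994).
- **(T4)** Suppose a subset of $\mathbb R^\nu$ is described by sign conditions on $M$ polynomials of degree at most $d$, where $d\ge2$. Then any linear image of it in $\mathbb R^4$ is described by $(Md)^{O(\nu)}$ polynomials of degree $d^{O(\nu)}$. Applying a fixed first-order formula in a fixed number of variables increases these two quantities at most polynomially (Basu et al., 2006, Chapter 14).

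### 2.2 Running Assumptions

The functions $f_1,f_2:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ are closed, proper and convex, with $\operatorname{dom}f_1\subseteq\operatorname{dom}f_2$. We set $F=+\infty$ outside $\operatorname{dom}f_1$.

A *step* is a triple $(x,y,x^+)$ with $x\in\operatorname{dom}f_1$ and $y\in\partial f_2(x)\cap\partial f_1(x^+)$. A *run* of length $N\ge2$ consists of steps $(x^k,y^k,x^{k+1})$ for $0\le k<N$, together with some $y^N\in\partial f_2(x^N)$. The choices in (2) may be made arbitrarily.

### 2.3 The Proximal Point Inequality

Faust et al. (2023) observed that in any step, $x^+$ minimizes $F+D_{f_2}^y(\cdot|x)$. Hence, for $x'\in\operatorname{dom}f_1$ and $y'\in\partial f_2(x')$,

$$F(x^+)-F(x')\le D_{f_2}^y(x'|x)\le\langle x-x',y-y'\rangle.\tag{5}$$

Applying this to the first step of a run, with $x'=x^N$, gives

$$\delta_1+\dots+\delta_{N-1}\le W.\tag{6}$$

## 3 DCA GUARANTEES FOR NEARLY CONVEX DC FUNCTIONS

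When $F$ is convex, a rate of order $1/N^2$ follows by applying Corollary 1 of Faust et al. (2023) to the first half of a run and (4) to the second half. Here we allow one concave direction. Assume that

$$f_1=f_0+h,\qquad f_2=\tfrac12\langle a,\cdot\rangle^2+h,\tag{7}$$

where $f_0,h$ are convex and $h$ is differentiable at the iterates. Thus $F=f_0-\frac12\langle a,\cdot\rangle^2$. Tameness is not assumed in this section.

**Theorem 1.** *Under (7), every run satisfies $\min_{0\le k<N}\delta_k\le(140/N)^{6/5}\,W$.*

*Proof.* Let $\varepsilon=\min_k\delta_k$. By (6) and scaling, we may assume $0<\varepsilon\le W=1$. Write $s_k=\langle a,x^k\rangle$ and $D_{l,k}=D_h(x^l|x^k)$. Then

$$|s_l-s_k|\le1,\qquad 0\le D_{l,k}\le1,\qquad (s_{k+1}-s_k)^2\le2\delta_k.$$

The vector $v^{k+1}=s_ka+\nabla h(x^k)-\nabla h(x^{k+1})$ belongs to $\partial f_0(x^{k+1})$. By the three-point identity of Chen and Teboulle (1993), the corresponding subgradient inequality at $x^l$ is equivalent to

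$$F(x^{k+1})-F(x^l)+\tfrac12(s_{k+1}-s_k)^2-\tfrac12(s_l-s_k)^2\le D_{l,k}-D_{l,k+1}-D_{k+1,k}.\tag{8}$$

Let $T=\lceil\varepsilon^{-1/3}\rceil$, and consider the $\lfloor(N-1)/T\rfloor$ blocks of $T$ steps starting at $i=1,1+T,\dots$. Their decreases $b_i=F(x^i)-F(x^{i+T})$ sum to at most $1$, and $b_i\ge T\varepsilon\ge T^{-2}$. Within a block, Cauchy-Schwarz gives $(s_k-s_i)^2\le2Tb_i$. Averaging (8) over $i\le k<i+T$ therefore yields

$$F(x^{i+T})-F(x^l)\le 1/T+2Tb_i+(s_l-s_i)^2.$$

Both $1/T$ and $b_i$ are at most $Tb_i$, so

$$F(x^i)-F(x^l)\le4Tb_i+(s_l-s_i)^2\qquad\text{for all }l.\tag{9}$$

We count the blocks with $b\le b_i<2b$, where $b=2^jT\varepsilon$ and $j\ge0$. If $Tb>1$, there are at most $1/b\le\sqrt{T/b}$ of them.

If $Tb\le1$, cover the range of $(s_k)$ by at most $2/\sqrt{Tb}$ intervals of length $\sqrt{Tb}$. For the blocks whose $s_i$ lies in one such interval, the values $F(x^i)$ are at least $b$ apart. By (9) they differ by at most $9Tb$. So each interval accounts for at most $10T$ blocks.

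In both cases the count is at most $20\sqrt{T/b}=20\cdot2^{-j/2}\varepsilon^{-1/2}$. Summing over $j$ gives

$$N\le T(69\varepsilon^{-1/2}+1)\le140\,\varepsilon^{-5/6}.\qquad\square$$

The exponent is the best possible in a dimension-free bound.

**Proposition 1.** *There is $c>0$ such that, for every $N\ge2$, some problem of the form (7) on $\mathbb R^{N+1}$, with $h\in C^\infty$, has a run satisfying $\min_{k<N}\delta_k\ge cWN^{-6/5}>0$.*

*Proof.* See Appendix A.1. □

## 4 DCA GUARANTEES FOR TAME DC FUNCTIONS

We first review the known rates. We then prove the main theorem and use it to improve them. The section ends with a Łojasiewicz inequality for the residual.

### 4.1 Existing Guarantees on DCA

The bound (4) implies $O(1/N)$ rates for the squared step length (Tao and An, 1997), the squared gradient norm (Abbaszadehpeivasti et al., 2024) and the Frank-Wolfe gap (Yurtsever and Sra, 2022). Rotaru et al. (2025) sharpened the constants under curvature bounds. Gratton and Toint (2026) obtained $o(1/N)$ for the squared gradient norm. They also gave examples, with unbounded iterates, showing that the exponent cannot be raised in general.

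The faster nonconvex rates known to us need either a Polyak-Łojasiewicz (PL) type inequality or tameness together with Euclidean regularity. Le Thi et al. (2018) treat subanalytic problems, assuming strong convexity and a component with locally Lipschitz gradient. The closest result to ours is due to Josz (2023). It gives $\min_{k\le N}\|\nabla F(x^k)\|^2=o(1/N^2)$ for gradient descent with a small constant step, when $F$ is definable, $\nabla F$ is locally Lipschitz and the gradient trajectories are bounded.

These arguments compare the step length with a gradient norm and then apply the Kurdyka-Łojasiewicz inequality. No such comparison is available in the generality of (4).

### 4.2 Main Theorem and Improving Existing Results

Say that $(f_1,f_2)$ has *complexity* $(M,d)$, where $M\ge n$ and $d\ge2$, if the graphs of $f_1,f_2,\partial f_1,\partial f_2$ are each described by sign conditions on at most $M$ polynomials of degree at most $d$.

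**Theorem 2.** *Let $(f_1,f_2)$ range over a definable family. There is a constant $C$, depending only on the family, such that every run satisfies*

$$\sum_{k=1}^{N-1}\sqrt{\delta_k}\le C\sqrt W.\tag{10}$$

*In particular,*

$$\min_{0\le k<N}\Big\{D_{f_1}^{y^k}(x^k|x^{k+1})+D_{f_2}^{y^k}(x^{k+1}|x^k)\Big\}\le\frac{C^2W}{(N-1)^2}.\tag{11}$$

*Along an infinite run with $W$ bounded, the left side of (11) is $o(1/N^2)$. For pairs of complexity $(M,d)$ one can take $C=(Md)^{O(n)}$.*

The proof selects, on each level set of $F$, a step with nearly the smallest residual. This adapts the talweg construction for gradient flows (Kurdyka, 1998; Bolte et al., 2010; D'Acunto and Kurdyka, 2021), and is related to the bounds of Yomdin (1983) on near-critical values. Inequality (5) takes the place of the chain rule in those arguments.

We need two lemmas. For a set $Z\subseteq\mathbb R\times[0,1]\times[-1,1]^m$ with points $(t,e,u)$, let $\mathcal T$ be its projection to the $t$-axis. Given $\eta\in(0,1]$, define for $t\in\mathcal T$

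$$\psi(t)=\eta+\inf\{e:(t,e,u)\in Z\text{ for some }u\},$$

$$Z_t=\{u:(t,e,u)\in Z\text{ for some }e\le\psi(t)\}.$$

Then $0<\psi\le2$ and $Z_t\ne\varnothing$.

**Lemma 1.** *Let $Z$ range over a definable family.*

*(a) There is a selection $u(t)\in Z_t$ and a partition of $\mathcal T$ into at most $K$ intervals, on each of which $\psi$ and all coordinates of $u$ are monotone. The number $K$ depends only on the family.*

*(b) Suppose $Z$ is a linear image of a subset of $\mathbb R^\nu$, $\nu\ge m$, described by $M$ polynomials of degree at most $d$. If we only require $u(t)\in\operatorname{cl}Z_t$, then we can take $K=(Md)^{O(\nu)}$.*

*Proof.* Part (a) follows from (T2) and (T1), treating $\eta$ as one more parameter. For (b), see Appendix A.2. □

For an interval $I$ of this partition and an integer $i\ge0$, define the subinterval

$$I_i=\{t\in I:\ 4^{-i-1}<\psi(t)/2\le4^{-i}\}.$$

**Lemma 2.** *Suppose that $\sum_i2^i|I_i|\le A$ for each of the $K$ intervals $I$.*

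*(a) Every $t\in I$ lies within $A\sqrt{2\psi(t)}$ of an endpoint of $I$.*

*(b) Let $t_k\in\mathcal T$ and $e_k\in(0,1]$ satisfy $\psi(t_k)\le2e_k$, and $t_k-t_l\ge e_k$ for $k<l$. Then $\sum_k\sqrt{e_k}\le K(2+8A)$.*

*Proof.* Since $\psi$ is monotone on $I$, the set $\bigcup_{i\ge j}I_i$, if nonempty, is an interval sharing an endpoint with $I$. Its length is $L_j=\sum_{i\ge j}|I_i|\le A2^{-j}$. If $t\in I_j$, then $2^{-j}<\sqrt{2\psi(t)}$, which proves (a).

For (b), consider the indices with $t_k\in I$ and $4^{-j-1}<e_k\le4^{-j}$. These $t_k$ lie in $\bigcup_{i\ge j}I_i$ and are more than $4^{-j-1}$ apart. So there are at most $1+4^{j+1}L_j$ of them. The contribution of $I$ to the sum is therefore at most

$$\sum_{j\ge0}2^{-j}(1+4^{j+1}L_j)=2+4\sum_i|I_i|\sum_{j\le i}2^j\le2+8A.\qquad\square$$

*Proof of Theorem 2.* By (6), we may assume $W>0$. Put $m=2n$ and $\Lambda=mW$.

*Step 1: coordinates adapted to the run.* Write $w^k=(x^k,y^k)$, and let $Q(x,y)=\langle x,y\rangle$, a quadratic form on $\mathbb R^{2n}$. Then $0\le Q(w^i-w^j)\le W$ for all $i,j$.

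Among the vectors $w^k-w^0$, choose a basis of their span whose determinant has the largest absolute value. Pad it with zero vectors to obtain $b_1,\dots,b_m$. By Cramer's rule,

$$w^k=w^0+\sum_ru^k_rb_r\qquad\text{for some }u^k\in[-1,1]^m.$$

The matrix of the form $u\mapsto Q(\sum_ru_rb_r)$ has entries $\frac12[Q(b_r)+Q(b_{r'})-Q(b_r-b_{r'})]$, which lie in $[-W,W]$. Consequently

$$Q\Big(\sum_ru_rb_r\Big)\le\Lambda\|u\|^2\qquad\text{for all }u\in\mathbb R^m.\tag{12}$$

*Step 2: a definable set of steps.* Let $Z$ consist of all $(t,e,u)\in\mathbb R\times[0,1]\times[-1,1]^m$ for which there is a step $(x,y,x^+)$ with

$$(x,y)=w^0+\sum_ru_rb_r,\qquad\Lambda t=F(x),\qquad\Lambda e=F(x)-F(x^+).$$

The run enters this definition only through the parameters $w^0,b_1,\dots,b_m,\Lambda$. So $Z$ belongs to a fixed definable family, and Lemma 1 applies. By (5) and (12),

$$t-t'\le\psi(t)+\|u(t)-u(t')\|^2\qquad(t,t'\in\mathcal T).\tag{13}$$

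By continuity, (13) also holds for the selection in Lemma 1(b).

*Step 3: the lengths of the intervals.* Fix $I$. Let $\lambda_i$ be the sum of the oscillations of the coordinates of $u$ on $I_i$. These coordinates are monotone on $I$, so $\sum_i\lambda_i\le2m$.

Put $\tau_i=4^{1-i}$. If $t$ and $t+\tau_i$ both lie in $I_i$, then (13) gives $\|u(t+\tau_i)-u(t)\|\ge2^{-i}$. An arithmetic progression in $I_i$ with difference $\tau_i$ thus has at most $2^i\lambda_i$ consecutive pairs. It follows that $|I_i|\le\tau_i(1+2^i\lambda_i)$, and

$$\sum_i2^i|I_i|\le4\sum_i(2^{-i}+\lambda_i)\le8+8m=:A.$$

*Step 4: summation.* Consider the indices $1\le k<N$ with $\delta_k>0$, and put $t_k=F(x^k)/\Lambda$ and $e_k=\delta_k/\Lambda$. By (6), $(t_k,e_k,u^k)\in Z$. Choosing $\eta\le\min_ke_k$ ensures that $\psi(t_k)\le2e_k$. Lemma 2(b) now gives (10) with $C=K(2+8A)\sqrt m$, and (11) follows.

For an infinite run with $W$ bounded, the sums $\sum_{N/2\le k<N}\sqrt{\delta_k}$ tend to zero. This gives the $o(1/N^2)$ statement.

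For complexity $(M,d)$, the set $Z$ is a projection of a set described by $O(M)$ polynomials of degree at most $d$ in $O(n)$ variables. Lemma 1(b) then gives $C=(Md)^{O(n)}$. □

Each guarantee that Faust et al. (2023) derive from (4) now gains a factor of $N$. Write $E_N=C^2W/(N-1)^2$.

**Step length.** If $f_i$ is $\mu_i$-strongly convex and $\mu_1+\mu_2>0$, then $\delta_k\ge\frac{\mu_1+\mu_2}2\|x^{k+1}-x^k\|^2$. Hence

$$\min_{k<N}\|x^{k+1}-x^k\|^2\le\frac{2E_N}{\mu_1+\mu_2}.$$

Both functions may be nonsmooth.

**Gradient norm.** If $f_i$ is $L_i$-smooth on $\mathbb R^n$, then $\delta_k\ge\frac1{2L_1}\|\nabla F(x^k)\|^2+\frac1{2L_2}\|\nabla F(x^{k+1})\|^2$. Hence

$$\min_{k\le N}\|\nabla F(x^k)\|^2\le\frac{2L_1L_2}{L_1+L_2}E_N.$$

**Frank-Wolfe gap.** With neither assumption, some $k<N$ satisfies

$$\sup_x\ \big[f_1(x^k)-f_1(x)-\langle y^k,x^k-x\rangle\big]=D_{f_1}^{y^k}(x^k|x^{k+1})\le E_N.$$

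The next result shows that Theorem 2 is sharp.

**Proposition 2.** *(a) For every $N$ there is a pair of univariate quadratics with a run satisfying $\min_{k<N}\delta_k\ge e^{-2}W/N^2>0$.*

*(b) For all $n,q\ge2$ there is a pair of complexity $(O(n),6q)$ with a run satisfying*

$$\sum_{k=1}^{N-1}\sqrt{\delta_k}\ge\frac{q^{n-1}}{4\sqrt n}\sqrt W>0.$$

*Proof.* See Appendix A.3. □

In particular, when $d\ge M$ and $M/n$ exceeds an absolute constant, the best constant in (10) is $d^{\Theta(n)}$ for $n\ge2$.

### 4.3 DC Łojasiewicz Inequalities

The DC PL inequality of Faust et al. (2023) is an assumption that bounds the objective gap by a multiple of the residual. For tame problems, a version with the square of the gap holds automatically. It gives a nonconvex counterpart of the $O(1/k)$ rate in their Corollary 1.

**Proposition 3.** *For each definable family there is $C'$ with the following property. For every infinite run with finite Bregman diameter $W$, there is a set $\Sigma$ of at most $C'$ real numbers such that*

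$$\operatorname{dist}(F(x^k),\Sigma)^2\le C'W\delta_k\qquad(k\ge1).$$

*Moreover, $F_\infty=\lim_kF(x^k)$ is finite and $\limsup_k k\,(F(x^k)-F_\infty)\le C'W$.*

*Proof.* See Appendix A.4. □

## 5 APPLICATION TO CLASSICAL AND QUANTUM ENTROPIES

When $f_2$ is a negative entropy, the iterates may approach the boundary of its domain, and $W$ may grow with $N$. We show that this does not affect the rate for classical entropies, although it does for quantum ones.

### 5.1 Shannon Entropy and Log-Sum-Exp

Let $J(\alpha,\beta)=(\alpha-\beta)(\log\alpha-\log\beta)$. Suppose that there are $L>0$ and a map $p$ from $\{(x,y):x\in\operatorname{dom}f_1,\ y\in\partial f_2(x)\}$ to $(0,1]^m$ such that

$$\langle x-x',y-y'\rangle\le L\sum_{r=1}^mJ\big(p_r(x,y),p_r(x',y')\big).\tag{14}$$

This holds with equality and $L=1$ in the following two cases, where each $\ell$ is affine.

- *Shannon entropy:* $f_2=\sum_r\ell_r\log\ell_r$, where all $\ell_r\le1$ on $\operatorname{dom}f_1$ and all $\ell_r$ are positive at some common point. Take $p_r=\ell_r(x)$.
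- *Log-sum-exp:* $f_2=\sum_b\log\sum_c\exp\ell_{bc}$. Take $p_{bc}=\exp\ell_{bc}(x)/\sum_{c'}\exp\ell_{bc'}(x)$.

**Theorem 3.** *Let $(f_1,f_2,p)$ range over a family definable in $\mathbb R_{\rm an,exp}$. There is a constant $C$, depending only on the family, such that whenever (14) holds, every run satisfies*

$$\min_{0\le k<N}\delta_k\le\frac1{N^2}\Big(\sum_{k=0}^{N-1}\sqrt{\delta_k}\Big)^2\le C\,\frac{L+F(x^0)-F(x^N)}{N^2}.$$

The difficulty is that $J(\alpha,\beta)$ can be large when $\alpha$ and $\beta$ are both tiny. This forces one of them to be exponentially smaller than the other. The next lemma says that this cannot happen many times in a row.

**Lemma 3.** *Consider a family, definable in $\mathbb R_{\rm an,exp}$, of functions $G:[0,R_G]\to[1,\infty)$ satisfying $G(z+1)\ge\exp G(z)$ for $0\le z\le R_G-1$. Then $\sup_GR_G<\infty$.*

*Proof.* Otherwise $\Phi(z)=\inf\{G(z):R_G\ge z\}$ is a definable function on $[0,\infty)$ with $\Phi\ge1$ and $\Phi(z+1)\ge\exp\Phi(z)$. It then outgrows every fixed iterate of $\exp$, contradicting (T3). □

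*Proof of Theorem 3.* Put $\Lambda=L+F(x^0)-F(x^N)$, so that $\delta_k\le\Lambda$ for all $k$. Define $Z$ as in Step 2 of the proof of Theorem 2, but with $u=p(x,y)$, and apply Lemma 1(a). By (5) and (14),

$$t-t'\le\psi(t)+\sum_rJ(u_r(t),u_r(t')).\tag{15}$$

It suffices to bound $\sum_i2^i|I_i|$ by a constant of the family. Step 4 then applies, now including $k=0$.

Fix $I$ and $i$, and put $\theta=4^{-i}/m$. Let $\lambda_i$ be the sum of the oscillations of the functions $\sqrt{u_r}$ on $I_i$, so that $\sum_i\lambda_i\le m$.

Take a progression in $I_i$ with difference $\tau_i=4^{1-i}$. By (15), each consecutive pair has a coordinate $r$ whose two values $\alpha<\beta$ satisfy $J(\alpha,\beta)\ge\theta$. We count the pairs in three cases.

1. *$\beta\le2\alpha$.* Here $\theta\le(\beta-\alpha)^2/\alpha\le6(\sqrt\beta-\sqrt\alpha)^2$. There are at most $\sqrt{6m}\,2^i\lambda_i$ such pairs.

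2. *$\beta>2\alpha$ and $\beta\ge\theta^2/4$.* Since $u_r$ is monotone and at most $1$, there are at most $1+\log_2(4/\theta^2)$ such pairs for each $r$.

3. *$\beta<\theta^2/4$.* From $\theta\le\beta\log(1/\alpha)$ we get $\log(1/\alpha)\ge2/\sqrt\beta$, that is, $\alpha^{-1/2}\ge\exp(\beta^{-1/2})$.

To count the pairs in the third case, put $G=u_r^{-1/2}$. Let $E$ be the set of $t$ such that $t,t+\tau_i\in I$ and the larger of $G(t),G(t+\tau_i)$ is at least the exponential of the smaller. Treating $\tau_i$ and the endpoints of $I$ as real parameters, (T1) bounds the number of components of $E$.

If $[t_0,t_1]\subseteq E$, then one of the functions $G(t_0+\tau_iz)$ and $G(t_1+\tau_i-\tau_iz)$ satisfies the inequality of Lemma 3 on $[0,1+(t_1-t_0)/\tau_i]$, because $G$ is monotone on $I$. All functions arising in this way lie in one definable family of functions satisfying that inequality. So each component of $E$ has length $O(\tau_i)$, and the third case contributes $O(1)$ pairs.

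Altogether $|I_i|\le C_1\tau_i(2^i\lambda_i+i+1)$, with $C_1$ depending only on the family. Hence

$$\sum_i2^i|I_i|\le4C_1\Big(m+\sum_i(i+1)2^{-i}\Big)=4C_1(m+4).\qquad\square$$

**Remark 1.** The EM algorithm for a Gaussian mixture is a DCA in the natural parameters; the link between the two methods goes back to Yuille and Rangarajan (2003). Here $f_1$ is a multiple of the complete-data log-partition function, and $f_2$ is of log-sum-exp type. Kunstner et al. (2021) proved an $O(1/N)$ bound on the Kullback-Leibler divergence between consecutive complete-data models, which is a multiple of the first term of (3). Theorem 3 improves the order to $1/N^2$ for every run that is well defined. The constant depends only on the dimension, the sample size and the number of components. No bound on the means or covariances is needed.

### 5.2 Von Neumann Entropy

Let $S(X)=-\operatorname{tr}(X\log X)$. Consider minimizing

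$$\operatorname{tr}(HX)-S(X)+\beta S(\operatorname{tr}_AX)$$

over bipartite density matrices, with $f_2(X)=-\beta S(\operatorname{tr}_AX)$ and $\beta>0$. Faust et al. (2023) study the convex case $\beta=1$. For $\beta>1$ the problem is in general nonconvex.

In fixed dimensions these problems form a definable family. If $\operatorname{tr}_AX^k\succeq\lambda I$ along a run, every relative entropy between these marginals is at most $\log(1/\lambda)$. Theorem 2 then gives

$$\min_{k<N}\delta_k\le\frac{2C^2\beta\log(1/\lambda)}{(N-1)^2},$$

uniformly in $H$. For diagonal matrices, Theorem 3 removes the dependence on $\lambda$. In general it cannot be removed.

**Proposition 4.** *There is a fixed linear objective on $2\times2$ density matrices, with $f_2=-S$, such that for every $N$ some run satisfies*

$$F(X^0)-F(X^N)\le1,\qquad W\le N,\qquad\min_{k<N}\delta_k\ge\frac1{4N}.$$

*Proof.* Let $\sigma_x,\sigma_z$ be Pauli matrices and $F(X)=-\operatorname{tr}(\sigma_zX)$. The DCA update is $X^{k+1}\propto\exp(\log X^k+\sigma_z)$. Starting from $X^0\propto\exp(N\sigma_x)$, we obtain $X^k\propto\exp(N\sigma_x+k\sigma_z)$. With $\rho_k=\sqrt{N^2+k^2}$,

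$$F(X^k)=-\frac k{\rho_k}\tanh\rho_k\in[-1,0].$$

The derivative of $z/\sqrt{N^2+z^2}$ is at least $2^{-3/2}/N$ on $[0,N]$. Since $\tanh\rho_k$ is increasing, $\delta_k\ge2^{-3/2}\tanh(1)/N\ge1/(4N)$. Finally,

$$\operatorname{tr}[(X^i-X^j)(\log X^i-\log X^j)]=(i-j)\operatorname{tr}[\sigma_z(X^i-X^j)]\le N.\qquad\square$$

This single problem attains both (4) and (11) up to constants. It also shows that $W$ in Theorem 2 cannot be replaced by $1+F(x^0)-F(x^N)$.

## 6 CONCLUSION AND FURTHER COMMENTS

We improved the rate for the Bregman residual of the DCA from $1/N$ to $1/N^2$ for all tame problems with bounded Bregman diameter, and for classical entropic problems with no condition on the iterates. With one concave quadratic direction and no tameness, the dimension-free rate is exactly $N^{-6/5}$.

Like (4), these residual bounds concern the best iterate. Our only last-iterate rate is the one for function values in Proposition 3. We also have no explicit value for the constant in Theorem 3. It would be useful to know how it depends on the sample size for the EM algorithm.

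## A PROOFS

### A.1 Proof of Proposition 1

We first find numbers satisfying (8) and then interpolate them by convex functions, in the spirit of Dragomir et al. (2022).

*The numbers.* Let $T=\max\{1000,\lceil N^{2/5}\rceil\}$. For $0\le k,l\le N$ put

$$s_k=\operatorname{dist}(k,2T\mathbb Z)+\frac{1000k}T,\qquad c_{l,k}=4(l-k)-\tfrac12(s_l-s_k)^2.$$

Thus $s_k$ oscillates while drifting slowly, and $|s_{k+1}-s_k|\le2$. Set $D_{l,l}=0$, set $D_{l,k}=1$ for $k>l$, and set

$$D_{l,k}=1+\max_{k\le j\le l-1}\ \sum_{i=k}^{j-1}c_{l,i}\qquad\text{for }k<l.$$

Then $D_{l,k}\ge1$ for $l\ne k$, and $D_{k+1,k}=1$.

With the values $F(x^k)=-4k$, the left side of (8) is at most $c_{l,k}-2$. So (8) holds in each of the four cases:

- For $k\le l-2$, the right side is at least $c_{l,k}-1$.
- For $k=l-1$, both sides vanish.
- For $k=l$, the right side is $-2$ and $c_{l,k}=0$.
- For $k>l$, the right side is $-1$ and $c_{l,k}<0$.

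*Their size.* Fix $l$ and write $r_k=s_l-s_k$. Since $1000(l-k)/T\le r_k+T$,

$$c_{l,k}\le\frac T{250}(r_k+T)-\frac{r_k^2}2\le\frac{T^2}{200}-\frac{r_k^2}4.$$

Any $3T$ consecutive indices contain $T$ consecutive indices along which $s_k$ increases by at least $1$ at each step. Over these, $\sum r_k^2\ge T(T^2-1)/12\ge T^3/16$. The sum of $c_{l,k}$ over any $3T$ consecutive indices is therefore at most $3T^3/200-T^3/64<0$.

It follows that the sum over any interval of indices is at most $T^3$. Hence $D_{l,k}\le1+T^3$.

*The functions.* Let $x^0,\dots,x^N$ be the standard basis of $\mathbb R^{N+1}$. Put $a=(s_l)_l$ and $q^k=-(D_{l,k})_l$. Near $x^l$, the function $\max_k\langle q^k,\cdot\rangle$ equals $\langle q^l,\cdot\rangle$. Convolving it with a smooth even probability density of small support gives a smooth convex $h$ with the same property. Hence $D_h(x^l|x^k)=D_{l,k}$.

Put $\phi_l=-4l+s_l^2/2$ and $v^{k+1}=s_ka+q^k-q^{k+1}$. On the unit simplex define

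$$f_0(x)=\max\Big\{\sum_l\phi_lx_l,\ \max_{k<N}\big[\phi_{k+1}+\langle v^{k+1},x-x^{k+1}\rangle\big]\Big\},$$

and let $f_0=+\infty$ elsewhere. By (8), $f_0(x^l)=\phi_l$ and $v^{k+1}\in\partial f_0(x^{k+1})$. Therefore

$$\nabla f_2(x^k)=v^{k+1}+q^{k+1}\in\partial f_1(x^{k+1}).$$

So $(x^k)$ is a run with $\delta_k=4$ for all $k$. Its diameter satisfies

$$0<W\le(T+1000N/T)^2+2(1+T^3)=O(N^{6/5}).\qquad\square$$

### A.2 Proof of Lemma 1(b)

For each $t$, the support function of the compact set $\operatorname{cl}Z_t$ is differentiable almost everywhere. So $\langle v,\cdot\rangle$ has a unique maximizer on $\operatorname{cl}Z_t$ for almost every $v$. By Fubini's theorem, we can fix $v$ such that the maximizer is unique for almost every $t\in\mathcal T$.

Let $u_r^+(t)$ and $u_r^-(t)$ be the largest and smallest $r$th coordinates of a maximizer. The functions $\psi$ and $u_r^\pm$ are defined by fixed first-order formulas from the image of $Z$ under

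$$(t,e,u)\mapsto(t,e,\langle v,u\rangle,u_r)\in\mathbb R^4.$$

Here we use that closure commutes with linear images of bounded sets.

By (T4), each of these functions is monotone on the pieces of a partition into $(Md)^{O(\nu)}$ intervals. By (T4) again, the null semialgebraic set $\{t:u_r^+(t)\ne u_r^-(t)\}$ has at most $(Md)^{O(\nu)}$ points.

Take the common refinement of these partitions over $r\le m$, making each exceptional point a separate piece. Any choice of maximizer $u(t)$ now has the required properties. □

### A.3 Proof of Proposition 2

(a) Take $f_2=x^2/2$, $f_1=(1+1/N)x^2/2$ and $x^0=1$. Then $x^k=(1+1/N)^{-k}\in[1/e,1]$ for $k\le N$. Thus $0<W\le1$, and $\delta_k\ge(x^{k+1})^2/N^2\ge e^{-2}/N^2$.

(b) We use a variant of Nesterov's Chebyshev-Rosenbrock function (see Jarre, 2013). Let $T_{3q}$ be the Chebyshev polynomial of degree $3q$, and put

$$P(x)=\frac{x_1}8+\sum_{i=1}^{n-1}\rho_i(x)^2,\qquad\rho_i(x)=x_{i+1}-T_{3q}(x_i).$$

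Let $L\ge1$ bound $\|\nabla^2P\|$ on $[-2,2]^n$. Take $f_1=\frac L2\|x\|^2$ on $[-1,1]^n$ and $f_2=\frac L2\|x\|^2-P$ on $[-2,2]^n$, each equal to $+\infty$ elsewhere. This pair has complexity $(O(n),6q)$. The DCA is projected gradient descent for $P$ on $[-1,1]^n$, and

$$\delta_k\ge\tfrac L2\|x^{k+1}-x^k\|^2,\qquad W\le8nL.\tag{16}$$

Consider a stationary point of $P$ on $[-1,1]^n$. If $\rho_{n-1}>0$, stationarity in $x_n$ forces $x_n=-1$, which contradicts $|T_{3q}|\le1$. The case $\rho_{n-1}<0$ is excluded in the same way. Backward induction gives $\rho_i=0$ for all $i$, and then $x_1=-1$. All cluster points of projected gradient descent are stationary, so $x_1^k\to-1$.

Start from $x^0=(1,\dots,1)$. Then $P(x^0)=1/8$ and $x_1^1\ge7/8$. Choose $N$ with $x_1^N\le-1/2$. The convex majorant minimized in step $k$ is at most $P(x^k)$ on the segment $[x^k,x^{k+1}]$. Hence $P\le1/8$, and so $|\rho_i|\le1/2$, along the polygonal path through $x^1,\dots,x^N$.

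Whenever $x_i$ crosses $[-1/2,1/2]$ along this path, it passes in order through $q+1$ points at which $T_{3q}$ alternates between $1$ and $-1$. Meanwhile $x_{i+1}$ must cross $[-1/2,1/2]$ at least $q$ times. Since $x_1$ crosses once, $x_n$ crosses at least $q^{n-1}$ times. The path therefore has length at least $q^{n-1}$, and (16) completes the proof. □

### A.4 Proof of Proposition 3

By (6), $F_\infty$ is finite and the case $W=0$ is trivial. Apply Steps 1 to 3 of the proof of Theorem 2 to the first $N$ steps, with $\Lambda=2nW$ and $\eta=1/N$. Let $\Sigma_N$ be the set of endpoints of the intervals $I$, multiplied by $\Lambda$. It has at most $2K$ elements, and Lemma 2(a) gives

$$\operatorname{dist}(F(x^k),\Sigma_N)^2\le2A^2\Lambda(\delta_k+\Lambda/N)\qquad(1\le k<N).$$

Pass to a subsequence along which these elements converge in $[-\infty,\infty]$, and let $\Sigma$ be the set of finite limits. This proves the first claim, with $C'=\max\{2K,4nA^2\}$.

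Since $\delta_k\to0$, we have $F_\infty\in\Sigma$. For large $k$, the gap $g_k=F(x^k)-F_\infty$ therefore equals $\operatorname{dist}(F(x^k),\Sigma)$, and so $g_k^2\le C'W(g_k-g_{k+1})$. Either $g_k$ is eventually zero, or $1/g_{k+1}-1/g_k\ge1/(C'W)$ for all large $k$. In both cases $\limsup_kkg_k\le C'W$. □
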